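# The high order Wigner and Marčenko–Pastur theorems for moments of growing degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$-th moment of a symmetric tensor of order $p\ge3$ and dimension $N$ is the normalized sum of its connected rooted trace invariants with $n$ vertices. The high order Wigner and Marčenko–Pastur theorems give its limit for fixed $n$. We determine how fast $n$ may grow.

First, we consider Wigner tensors with bounded moments, for even $n\le N^{4/5}$. We also consider Gaussian Wishart tensors of even order and their sums with an independent Gaussian Wigner tensor, for $n=o(N)$. In these ranges, the moment is equivalent in probability to that of the limit law if and only if $n=o(N^{2/3})$. At the scale $N^{2/3}$ their ratio has an explicit deterministic limit, whereas it stays random for matrices.

Next, we correct the moment-cumulant formula in finite dimension. For Gaussian Wigner tensors and even $n\sim\alpha N$, the corrected formula is accurate when $\alpha<\alpha_p$ and fails when $\alpha>\alpha_p$. The constant $\alpha_p$ is an explicit function of the critical temperature of the spherical $p$-spin model.

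## 1 Introduction

Gurau [11] attached a sequence of moments to every real symmetric tensor and showed that, for a Gaussian tensor, they converge to Fuss–Catalan numbers. Bonnin [2] proved that this limit is universal. Building on the freeness of Bonnin and Bordenave [4], he then introduced in [3] a moment-cumulant formula, a free Poisson law and a free convolution $\oplus_p$ for these moments.

All these limit theorems keep the degree $n$ fixed. For matrices, moments of growing degree carry the information on the edge of the spectrum. The semicircular approximation is valid for $n=o(N^{2/3})$ [17], and at the scale $N^{2/3}$ the moments become random functionals of the Airy point process [18]. For tensors there is no spectrum to rely on, since the moments of a single tensor need not come from a probability measure [13]. Moreover, the number of invariants that they aggregate grows faster than exponentially in $n$.

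Our goal is to find how far in the degree the limit theorems of [3] extend. Under the assumptions stated in Section 1.1, we obtain the following.

- The Wigner theorem, the Marčenko–Pastur theorem and the convolution of the two limit laws remain valid for $n=o(N^{2/3})$, and this range cannot be improved.
- At the scale $N^{2/3}$ the moments still concentrate, and we compute the factor by which the limit law is wrong.
- A corrected moment-cumulant formula removes this factor. For Gaussian Wigner tensors we find the exact linear degree at which it fails in turn.

**Moments and laws.** Throughout, $p\ge3$ is fixed. For a symmetric tensor $T\in(\mathbb R^N)^{\otimes p}$ we write $T(x)=\langle T,x^{\otimes p}\rangle$. Place a copy of $T$ at each vertex of a $p$-regular map and contract the indices along the edges. The moment $m_n(T)$ is $1/N$ times the sum of these contractions over all connected rooted maps with $n$ vertices, and $m_0(T)=1$.

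As in [3], a cumulant series $C(w)=1+\sum_{a\ge1}\kappa_aw^a$ determines the moment series $M(z)=\sum_n m_n(\mu)z^n$ of a law $\mu$ through
$$M(z)=C\big(zM(z)^{p/2}\big),\tag{1}$$
and $\oplus_p$ adds the cumulants. We consider the laws $\mu_{s,t}$ given by
$$C(w)=1+s^2w^2+\frac{tw}{1-w},$$
where $s,t\ge0$ are not both zero, and $p$ is even if $t>0$.

The law $\mu_{1,0}$ is the semicircular law $sc_p$, whose moment of degree $2j$ is $F_p(j)=\frac1{pj+1}\binom{pj+1}{j}$. The law $\mu_{0,t}$ is the free Poisson law $f_{p,t}$. In general, $\mu_{s,t}$ is the $\oplus_p$-convolution of $f_{p,t}$ with $sc_p$ dilated by $s$. We call a degree $n\ge1$ *admissible* if $t>0$ or $n$ is even.

**Random tensors.** A *Wigner tensor* is $\mathbf W_N=N^{-(p-1)/2}X$, where $X$ is symmetric and its entries are independent up to symmetry. They are centered, with $\mathbb EX_i^2=p/\mathcal P_i$, where $\mathcal P_i$ is the number of distinct rearrangements of the multi-index $i$. Each of their moments is bounded uniformly in $i$ and $N$. The Gaussian case is called the GOTE.

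For even $p$, the *Gaussian Wishart tensor* of parameter $t>0$ is the symmetric tensor defined by
$$\mathcal W_N(x)=\frac{p}{2N^{p/2}}\sum_{l=1}^k\langle x_l,x^{\otimes p/2}\rangle^2,\qquad \frac{pk}{2N}=t+O(1/N),$$
where the tensors $x_l$ have independent standard Gaussian entries. We set $\mathcal W_N=0$ if $t=0$. The constants differ from those printed in [3]. They are the ones for which the limit is $f_{p,t}$, as Theorem 2 shows for fixed $n$.

### 1.1 Main results

**The range of the limit laws.** Let $\mathcal A$ be the area under the standard Brownian excursion of duration one, and set
$$\Psi(x)=\mathbb E\,e^{x\mathcal A},\qquad \Psi(\infty)=\infty .$$
Thus $\Psi(0)=1$, and $1<\Psi(x)<\infty$ for $0<x<\infty$. In all statements, $n$ depends on $N$.

**Theorem 1 (Range of the Wigner theorem).** *Let $\mathbf W_N$ be a Wigner tensor of order $p\ge3$. Let $n\le N^{4/5}$ be even, with $n/N^{2/3}\to\tau\in[0,\infty]$. Then, in probability,*
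$$\frac{m_n(\mathbf W_N)}{F_p(n/2)}\longrightarrow\Psi\left(\sqrt{\frac{p(p-1)^3}{2}}\;\tau^{3/2}\right).$$

For the law $\mu=\mu_{s,t}$, let $w_c$ be the positive solution of $\frac p2wC'(w)=C(w)$ inside the disc of convergence of $C$. Let $\xi$ be the integer random variable of mean one with
$$\mathbb P(\xi=pa/2)=\frac{\kappa_aw_c^a}{C(w_c)}\qquad(a\ge0,\ \kappa_0=1),$$
and put $c_\mu=2(p/2)^{3/2}\sqrt{\operatorname{Var}\xi}\,/\,C(w_c)$.

**Theorem 2 (Range of the Marčenko–Pastur theorem and of the convolution).** *Let $p\ge3$, with $p$ even if $t>0$. Let $\mathbf W_N$ be a GOTE tensor and $\mathcal W_N$ an independent Gaussian Wishart tensor of parameter $t$. Let $n=o(N)$ be admissible, with $n/N^{2/3}\to\tau\in[0,\infty]$. Then, in probability,*
$$\frac{m_n(s\mathbf W_N+\mathcal W_N)}{m_n(\mu_{s,t})}\longrightarrow\Psi\big(c_\mu\tau^{3/2}\big).$$

By passing to subsequences, the ratio in either theorem tends to $1$ if and only if $n=o(N^{2/3})$, within the stated range of degrees.

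**Corrected moments.** Since these limits are deterministic, one can hope to repair (1). A *path* starts from a nonnegative integer and stops when it first hits $0$. From height $h+1$ it can

- step down to $h$, with weight $1+2h/N$, or
- step up to $h+pa/2$, with weight $\kappa_a$, for any $a\ge1$ with $\kappa_a\neq0$.

Its weight is the product of the weights of its steps. Its *size* is the sum of the labels $a$ of its up-steps. The *corrected moment* $\bar m_n$ is the total weight of the paths of size $n$ started from $1$. Giving weight one to all down-steps returns $m_n(\mu)$.

The critical inverse temperature $\beta_c$ of the spherical $p$-spin model is given by
$$\beta_c^2=\inf_{0<R<1}\frac{-\log(1-R)-R}{R^p}.$$
It is also the statistical threshold of tensor PCA [12]. We define
$$\alpha_p=\beta_c^2-\frac up,\qquad\text{where}\quad 0<u<\frac1{p-1}\quad\text{and}\quad\frac{u}{(1+u)^p}=\frac{p\beta_c^2}{(1+p\beta_c^2)^p}.$$
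For instance, $\alpha_3\approx1.445$.

**Theorem 3 (Range of the corrected formula).** *Let $\mathbf W_N$ be a GOTE tensor of order $p\ge3$, and let $\bar m_n$ be the corrected moments of $sc_p$. Let $n$ be even, with $n/N\to\alpha\in[0,\infty)$. Then, in probability,*
$$\frac{m_n(\mathbf W_N)}{\bar m_n}\longrightarrow\begin{cases}1&\text{if }\alpha<\alpha_p,\\[2pt]0&\text{if }\alpha>\alpha_p.\end{cases}$$

The corrected formula is also accurate throughout the ranges of Theorems 1 and 2, see Proposition 2. We do not treat the case $\alpha=\alpha_p$, nor Wishart tensors that are non-Gaussian or of odd order. The exponent $4/5$ in Theorem 1 comes from the proof and is not claimed to be optimal.

**Earlier work.** The corrected moments come from the annealed partition function, which Gurau [11] uses at leading order in $N$. For the GOTE this is an $O(N)$ vector model, whose double scaling limit is known in physics [8]. Path expansions for ratios of hypergeometric series are studied in [16]. For $p=2$, the corrected formula is the relation between moments and $\gamma$-cumulants of [1], with $\gamma=N/2$. The excursion area also appears in high moments of random matrices [9].

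The main work here is to compare the moments of the random tensor itself with the annealed ones when the degree grows. For this we borrow the second moment computation of the low-degree likelihood ratio [14], weighted norms of the kind used in [6], and the free energy of the spherical model [19, 5]. We do not use the limit theorems of [2, 3].

### 1.2 Organization of the paper

Section 2 derives the corrected formula, computes its behavior at the scale $N^{2/3}$ and gives a criterion for its accuracy. Section 3 checks this criterion in sublinear degree and proves Theorems 1 and 2. Section 4 proves Theorem 3.

The letters $K,c$ denote positive constants that do not depend on $N$ or on the degrees and may change from line to line. We write $F\preceq F'$ for coefficientwise inequality of power series.

## 2 Moment-cumulant formula in finite dimension

### 2.1 Generating series

Let $g$ be a standard Gaussian vector in $\mathbb R^N$. Wick's formula gives the following identity of formal series, see [11] and [13, Proposition 2.8]:
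$$\sum_{n\ge0}m_n(T)z^n=1+\frac pNz\partial_z\log Z_T(z),\qquad Z_T(z)=\sum_{n\ge0}\frac{\mathbb E_gT(g)^n}{p^nn!}z^n.\tag{2}$$
Write $g=\sqrt\varrho\,\sigma$, where $\sigma$ is uniform on the sphere of radius $\sqrt N$ and independent of $\varrho=|g|^2/N$. Set
$$\gamma_h=\mathbb E\varrho^h=\prod_{i=0}^{h-1}\Big(1+\frac{2i}N\Big),\qquad S_T(w)=\mathbb E_\sigma e^{wT(\sigma)/p}.$$
Then $[z^n]Z_T=\gamma_{pn/2}[w^n]S_T$. For odd $p$ these series are even, and terms of odd index are omitted below.

Given the cumulants of $\mu=\mu_{s,t}$, define
$$\bar S(w)=\sum_n\bar S_nw^n=\exp\Big(\frac Np\sum_{a\ge1}\frac{\kappa_a}aw^a\Big),\qquad \bar Z_h(z)=\sum_n\gamma_{h+pn/2}\bar S_nz^n,\qquad G_h=\frac{\bar Z_h}{\bar Z_0}.$$

**Lemma 1.** *The series $G_h$ is the generating series, by size, of the weighted paths started from $h$. Moreover,*
$$\bar M:=\sum_n\bar m_nz^n=G_1=1+\frac pNz\partial_z\log\bar Z_0,\tag{3}$$
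$$G_{h+1}=\Big(1+\frac{2h}N\Big)G_h+\sum_{a\ge1}\kappa_az^aG_{h+pa/2}=\Big(\bar M+\frac{2h}N+\frac pNz\partial_z\Big)G_h.\tag{4}$$

*Proof.* The product formula for $\gamma_h$ gives $\bar Z_{h+1}=(1+\frac{2h}N+\frac pNz\partial_z)\bar Z_h$. This yields the last expressions in (3) and (4), with $G_1$ in place of $\bar M$. The first equality in (4) follows from $\frac{pn}N\bar S_n=\sum_{a\ge1}\kappa_a\bar S_{n-a}$. Together with $G_0=1$, it determines all the $G_h$, by induction on the degree and then on $h$. It is also the decomposition of a path according to its first step. $\square$

When all down-steps have weight one, the generating series from height $h$ is $M^h$, and the first-step decomposition from height $1$ is (1).

### 2.2 The scale $N^{2/3}$

**Proposition 1.** *If $n=o(N)$ is admissible and $n/N^{2/3}\to\tau\in[0,\infty]$, then $\bar m_n/m_n(\mu)\to\Psi(c_\mu\tau^{3/2})$.*

*Proof.* The case of bounded $n$ is clear, so assume $n\to\infty$. A path of size $n$ from $1$ has $\ell=pn/2+1$ steps. For the random walk with increments distributed as $\xi-1$, its probability is $w_c^nC(w_c)^{-\ell}$ times the product of the weights of its up-steps. Hence
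$$\frac{\bar m_n}{m_n(\mu)}=\mathbb E\prod_{\text{down-steps }i}\Big(1+\frac{2h_i}N\Big),\tag{5}$$
where the walk is conditioned to hit $0$ for the first time at time $\ell$, and $h_i$ is its height after step $i$.

By the cycle lemma, this conditioned walk is the cyclic shift, at the first minimum, of a walk $(B_i)$ started from $0$ and conditioned on $B_\ell=-1$. The heights become $B_i-\min B+O(1)$. After division by $\sqrt{\ell\operatorname{Var}\xi}$, the walk $B$ converges to a Brownian bridge $b$ [15], and $\int_0^1(b-\min b)$ has the law of $\mathcal A$ [20].

The conditioning event has probability of order $\ell^{-1/2}$. By Hoeffding's inequality, with probability tending to one, the number of down-steps of $B$ before time $i$ is therefore $i/C(w_c)+o(\ell)$, uniformly in $i$. It follows that
$$\frac2{n^{3/2}}\sum_{\text{down-steps }i}h_i\longrightarrow c_\mu\mathcal A\quad\text{in law}.$$
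Since $h_i\le\ell=o(N)$, the product in (5) converges in law to $\exp(c_\mu\tau^{3/2}\mathcal A)$. This settles the case $\tau=\infty$.

If $\tau<\infty$, the product is at most $\exp(K\max_i|B_i|/\sqrt\ell)$. By the local limit theorem, the increments of each half of $B$ have a bounded density with respect to independent increments. Since $\xi$ has an exponential moment, Doob's inequality bounds every fixed exponential moment of $\max_i|B_i|/\sqrt\ell$ for large $\ell$. The product is thus uniformly integrable. $\square$

For $sc_p$, the variable $\xi$ equals $p$ with probability $1/p$ and $0$ otherwise. Then $\operatorname{Var}\xi=p-1$, $C(w_c)=p/(p-1)$, and $c_\mu=\sqrt{p(p-1)^3/2}$.

### 2.3 A comparison criterion

The following inequality will control the logarithm in (2). It holds in every degree and every dimension.

**Lemma 2.** *We have $\bar M^2\preceq8\bar M$, and $\kappa_az^a\bar M\preceq\bar M$ for all $a\ge1$.*

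*Proof.* By (4), $\kappa_az^aG_1\preceq\kappa_az^aG_{pa/2}\preceq G_1$, which is the second claim.

For the first, take two paths from $1$, of sizes $i\le j/2$ and $j-i$. Up-steps raise the height by at least one, so at least half of the steps of a path are down-steps. The second path thus has at least $\frac14(pj/2+1)$ down-steps. Choose one of them, say from $h+1$ to $h$, and replace it by the first path translated by $h$.

The result is a path of size $j$ whose weight is at least the product of the two weights. Indeed, translation increases weights, and the last step of the inserted path, which had weight one, now has the weight of the removed step. The two paths and the chosen step can be recovered from the result and the time of insertion, for which there are at most $pj/2+1$ choices. Hence $\sum_{i\le j/2}\bar m_i\bar m_{j-i}\le4\bar m_j$. $\square$

Let $b_j=[z^j](1+z)\bar M$, which is positive for all $j$. For a given $n$, set
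$$\|F\|_n=\max_{0\le j\le n}\frac{|[z^j]F|}{b_j}.$$
Since $\kappa_2>0$, Lemma 2 gives $(1+z)^2\bar M^2\preceq K(1+z)\bar M$. Therefore $\|FF'\|_n\le K\|F\|_n\|F'\|_n$. For $n=O(N)$, the last expression in (4) then gives by induction
$$\|z^aG_h\|_n\le K^{a+h}\qquad(h\le pn/2).\tag{6}$$

For a tensor $T$, define $\epsilon_a$ and $D$ by
$$\frac{S_T(w)}{\bar S(w)}=1+\sum_{a\ge1}\epsilon_aw^a,\qquad D=\sum_{a\ge1}\epsilon_az^aG_{pa/2}.$$
Comparing coefficients shows that $Z_T=\bar Z_0(1+D)$.

**Lemma 3.** *If $\|D\|_n$ is smaller than a suitable constant, then*
$$\|\log Z_T-\log\bar Z_0\|_n\le2\|D\|_n.\tag{7}$$
*Consequently, if $n=O(N)$ is admissible and $\|D\|_n\to0$ in probability, then $m_n(T)/\bar m_n\to1$ in probability.*

*Proof.* Expand $\log(1+D)$ and use $\|D^j\|_n\le K^{j-1}\|D\|_n^j$ to get (7). By (2) and (3), $|m_n(T)-\bar m_n|\le\frac{2pn}N\|D\|_nb_n$. If $t=0$ and $n$ is even, then $b_n=\bar m_n$. If $t>0$, then $b_n\le K\bar m_n$ by Lemma 2 with $a=1$. $\square$

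## 3 Sublinear degrees

Theorems 1 and 2 follow at once from Proposition 1 and the next statement.

**Proposition 2.** *Let $T_N$ and $n$ be the tensor and the degree of Theorem 1 or of Theorem 2. Then $m_n(T_N)/\bar m_n\to1$ in probability.*

We check the hypothesis of Lemma 3 in each case. Let $\sigma'$ be an independent copy of $\sigma$, and let $R=\langle\sigma,\sigma'\rangle/N$. Its moments satisfy $0\le\mathbb ER^j\le(j/N)^{j/2}$. The normalization of a Wigner tensor means that $\mathbb E\,\mathbf W_N(\sigma)\mathbf W_N(\sigma')=pNR^p$.

### 3.1 Gaussian Wigner and Wishart tensors

If $t>0$, then $\bar m_n$ is a polynomial in $t$ of degree at most $n$ with nonnegative coefficients. Replacing $t$ by $pk/(2N)$ multiplies it by $1+O(n/N)$, and the constants of Section 2.3 stay bounded. So we may assume $t=pk/(2N)$. Then $\bar S(w)=e^{Ns^2w^2/2p}(1-w)^{-k/2}$.

Consider the series
$$E(w,y)=\sum_{i,j}e_{ij}w^iy^j=\mathbb E_\sigma\left[e^{\frac{sw}p\mathbf W_N(\sigma)-\frac{Ns^2w^2}{2p}}\,(1+y)^{-k/2}\,e^{\frac y{1+y}\frac{\mathcal W_N(\sigma)}p}\right],$$
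with $k=0$ if $t=0$. Substituting $y=w/(1-w)$ gives $S_{T_N}/\bar S$.

The variable $2\mathcal W_N(\sigma)/p$ is a sum of $k$ squares of independent standard Gaussians, each having correlation $R^{p/2}$ with its value at $\sigma'$. A Gaussian integration thus gives
$$\mathbb E\,E(w,y)E(w',y')=\mathbb E\left[e^{Ns^2ww'R^p/p}(1-yy'R^p)^{-k/2}\right].$$
For $1\le a=i+j\le N$, with $(x)_j$ the rising factorial, we deduce
$$\mathbb Ee_{ij}^2=\frac{(Ns^2/p)^i}{i!}\,\frac{(k/2)_j}{j!}\,\mathbb ER^{pa}\le K^a\Big(\frac aN\Big)^{(p/2-1)a}\le K^a\Big(\frac aN\Big)^{a/2}.\tag{8}$$
The last step requires $p\ge3$. It is the reason why tensors behave differently from matrices.

For a series $F(w)=\sum_a F_aw^a$, put $\langle F\rangle_h=\sum_aF_az^aG_{h+pa/2}$. If $F\succeq0$, then (4) gives $\langle(C-1)F\rangle_h\preceq\langle F\rangle_{h+1}$. With $y=w/(1-w)$ we have $ty\preceq C-1$, and so
$$0\preceq\langle w^iy^j\rangle_0\preceq t^{-j}z^iG_{pi/2+j}.$$
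When $t=0$, only $j=0$ occurs and the factor $t^{-j}$ is absent. Since $D=\sum_{i+j\ge1}e_{ij}\langle w^iy^j\rangle_0$, the bounds (6) and (8) yield
$$\mathbb E\|D\|_n\le\sum_{a=1}^n\Big(K(a/N)^{1/4}\Big)^a.\tag{9}$$
This tends to zero by dominated convergence as soon as $n\le\delta N$ for a small constant $\delta$. $\square$

### 3.2 General Wigner tensors

Now $n\le N^{4/5}$ and $\bar S(w)=e^{Nw^2/2p}$. Put $\eta=1/(100p)$ and replace each $X_i$ by $X_i\mathbf 1_{|X_i|\le N^\eta}$. This changes the tensor with probability $o(1)$, and changes the first two moments of each entry by $O(N^{-p-1})$. By (6), it suffices to prove that for every fixed $\rho>1$,
$$\max_{1\le a\le n}\rho^{2a}\,\mathbb E\epsilon_a^2\longrightarrow0.\tag{10}$$

Let $\psi_i(y)=e^{-py^2/(2\mathcal P_i)}\,\mathbb Ee^{yX_i}$ for complex $y$. Taylor's formula gives, with bounded constants $c_i$,
$$\psi_i(y)=1+c_iy^3+O(|y|^4+N^{-p-1})\qquad\text{for }|y|\le N^{-\eta}.\tag{11}$$
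For larger $|y|$ we have $|\psi_i(y)|\le\exp(K|y|^2+N^\eta|y|)$. So for all $y$,
$$|\psi_i(y)|\le\exp\big(KN^{3\eta}|y|^3+KN^{-p-1}\big).\tag{12}$$

Write $\sigma^i=\sigma_{i_1}\cdots\sigma_{i_p}$, and let $i$ run over multi-indices up to rearrangement. By independence, $\mathbb E\epsilon_a^2=\mathbb E_{\sigma,\sigma'}[w^aw'^a]\Phi$, where
$$\Phi=e^{Nww'R^p/p}\prod_i\psi_i(y_i),\qquad y_i=\frac{\mathcal P_i}{pN^{(p-1)/2}}\big(w\sigma^i+w'\sigma'^i\big).$$
We split the expectation according to the size of
$$V=NR^2+\sum_{x\in\{\sigma,\sigma'\}}\Big[(\|x\|_3-2N^{1/3})_+^2+(\|x\|_\infty-\log N)_+^2\Big].$$
Both norms are $1$-Lipschitz, so concentration on the sphere gives $\mathbb Ee^{cV}\le K$. If $|w|=|w'|=\rho$ and $V\le N^{5/6}$, then
$$N|R|^p\le VN^{-1/12},\qquad\sum_i|y_i|^3\le K\,\frac{(N+V^{3/2})^p}{N^{3(p-1)/2}}\le K+KVN^{-1/12}.\tag{13}$$

*Case $V>N^{5/6}$.* After truncation, $|\mathbf W_N(\sigma)|\le N^K$, so $|[w^aw'^a]\Phi|\le N^{Ka}$. This event has probability at most $Ke^{-cN^{5/6}}$. Since $a\le N^{4/5}$, its contribution to (10) tends to zero.

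In the other two cases we use Cauchy's inequality, $\rho^{2a}|[w^aw'^a]\Phi|\le\sup|\Phi-1|$, with the supremum taken over $|w|=|w'|=\rho$.

*Case $N^{4\eta}<V\le N^{5/6}$.* By (12) and (13), $\sup|\Phi|\le e^{o(V)}$ uniformly. The contribution tends to zero because $\mathbb Ee^{cV}\le K$.

*Case $V\le N^{4\eta}$.* Here $\max_i|y_i|\le N^{-1/2}$ for large $N$. By (11) and (13), $\Phi=\exp\big(\sum_ic_iy_i^3+o(1)\big)$ and $\Phi$ is bounded. It remains to show that the coefficients of the cubic form $\sum_ic_iy_i^3$ in $(w,w')$ tend to zero in probability.

Each of them is $N^{-3(p-1)/2}$ times a sum of bounded multiples of $(\sigma^i)^b(\sigma'^i)^{3-b}$, for some $0\le b\le3$. These terms are bounded in $L^2$. Those for which $i$ has distinct entries are orthogonal, as one sees by changing the sign of the same coordinate in $\sigma$ and $\sigma'$. There are $O(N^{p-1})$ other terms. The $L^2$ norm of the coefficient is thus $O\big(N^{-3(p-1)/2}(N^{p/2}+N^{p-1})\big)=o(1)$.

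This proves (10) and completes the proof of Proposition 2. $\square$

## 4 Linear degrees

In this section $\mathbf W=\mathbf W_N$ is a GOTE tensor and $\mu=sc_p$. We write $Z=Z_{\mathbf W}$ and $\bar Z=\bar Z_0=\mathbb EZ$. Degrees up to $0.9N$ are treated by Lemma 3. For larger degrees, we express the moment through the spherical model at a single temperature.

### 4.1 Exponential order of the corrected moments

Set
$$r(u)=\sqrt{\frac u{(1+u)^p}},\qquad u_c=\frac1{p-1},\qquad r_c=r(u_c),\qquad\chi(u)=\frac1{|(\log r)'(u)|}=\frac{2u(1+u)}{|1-(p-1)u|}.$$
The function $r$ increases up to $u_c$ and then decreases. For each $x\ge0$ there are unique $u_-(x)\le u_c\le u_+(x)$ with
$$r(u_-)=r(u_+),\qquad u_+-u_-=px.$$
The function $u_+$ is increasing and $u_-$ is decreasing. The definition of $\alpha_p$ reads $u_+(\alpha_p)=p\beta_c^2$. Put
$$\phi(x)=-\frac1p\int_{u_-(x)}^{u_+(x)}\log r(u)\,du.$$
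Differentiation gives
$$\phi(0)=0,\qquad\phi'=-\log r(u_\pm),\qquad\phi''=\frac p{\chi(u_+)+\chi(u_-)}>0\quad\text{on }(0,\infty).\tag{14}$$

**Lemma 4.** *Uniformly for $1\le a\le j=O(N)$,*
$$b_j=e^{N\phi(j/N)+o(N)},\qquad[z^j]\,z^aG_{pa/2}\le e^{o(N)}\,b_j\,u_+(j/N)^{a/2}.$$

*Proof.* *Upper bound.* Let $q_k=(N/2p)^{k/2}/\Gamma(k/2+1)$, so that $\bar S_k=q_k$ for even $k$. We have $q_{k-1}/q_k\le\sqrt{p(k+1)/N}$. For $k=O(N)$, Stirling's formula gives
$$\log(\gamma_{pk/2}\,q_k)=-\frac Np\int_0^{pk/N}\log r(u)\,du+O(\log N).$$
Both factors in $G_h\bar Z_0=\bar Z_h$ have nonnegative coefficients. So for every even $i$,
$$[z^j]\,z^aG_{pa/2}\le\frac{\gamma_{p(j+i)/2}\;q_{j+i-a}}{\gamma_{pi/2}\;q_i}.$$
Choose $i$ with $pi/N=u_-(j/N)+O(1/N)$. The right side is then at most $N^Ke^{N\phi(j/N)}u_+(j/N)^{a/2}$. Since $\bar M=1+z^2G_p$, the case $a=2$ bounds $b_j$ from above.

*Lower bound.* It suffices to show that $\bar m_j\ge e^{N\phi(x)-o(N)}$ when $j$ is even and $j/N\to x$. This is clear if $x=0$. Otherwise, for $0\le y\le px/2$, define
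$$\rho=1+u_+-2y,\qquad u=r(u_+)^2\rho^p,\qquad\pi=\frac u\rho,\qquad h=\frac{\rho-1-u}2.$$
As $y$ increases, $u$ decreases from $u_+$ to $u_-$. We have $u'=-2p\pi$ and $h'=p\pi-1$. The function $h$ is concave and vanishes at both ends, so $h\ge0$ and $0<\pi<1$.

Consider the words with $pj/2+1$ letters in $\{p-1,-1\}$ and sum $-1$. Cut them into blocks of length $\eta N$. Prescribe the proportion of up-steps in the block at time $yN$ to be the average of $\pi$ over that block, up to $o(1)$. The partial sums are then $Nh(y)+O(\eta N)$.

By the cycle lemma, each such word has a cyclic shift that is a path from $1$, and its heights are at least the corresponding partial sums. Each path arises from $O(N)$ words. Counting the words by Stirling's formula and letting $\eta\to0$, we get
$$\liminf\frac{\log\bar m_j}N\ge\int_0^{px/2}\Big[-\pi\log\pi+(1-\pi)\log\frac{1+2h}{1-\pi}\Big]dy.$$
Since $1+2h=(1-\pi)\rho$, the integrand equals $\log\rho-\pi\log u$. The integral is therefore
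$$\frac12\int_{u_-}^{u_+}\log(1+u)\,du-\frac1{2p}\int_{u_-}^{u_+}\log u\,du=\phi(x).\qquad\square$$

### 4.2 Degrees up to $0.9N$

We use two elementary inequalities:
$$0.93\,|R|^3\le-\tfrac12\log(1-R^2)\quad(|R|<1),\qquad u_+(0.9)<0.924\,p.\tag{15}$$

For the first, take $R>0$. The right side divided by $R^3$ is at least $\frac1{2R}+\frac R4+\frac{R^3}6+\frac{R^5}8$. This convex function exceeds $1$ on $(0,\frac12]$. At $R=0.8$ its value exceeds $0.951$ and its slope lies in $(0,0.045)$, so it exceeds $0.93$ on $[\frac12,1)$.

For the second, $u_+(0.9)\ge2.7$, so $r(u_+(0.9))^2\le2.7/3.7^p<0.07/1.07^p=r(0.07)^2$. Hence $u_-(0.9)<0.07$, and $u_+(0.9)<0.9p+0.07$.

Since $-\log(1-R)-R\ge-\frac12\log(1-R^2)$ for $0<R<1$, (15) also shows that $\beta_c^2\ge0.93$ and $\alpha_p>0.9$.

**Proposition 3.** *We have $\mathbb E\|D\|_{\lfloor0.9N\rfloor}\to0$.*

*Proof.* Put $n=\lfloor0.9N\rfloor$. For a small constant $\delta$, the terms of $D$ with $a\le\delta N$ contribute $o(1)$, as in (9). The density of $R$ is at most $K\sqrt N(1-R^2)^{(N-3)/2}$. By the equality in (8) and by (15),
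$$\sum_a(0.93p)^a\,\mathbb E\epsilon_a^2\le\mathbb Ee^{0.93NR^p}\le K\sqrt N.$$
By Lemma 4, $\|z^aG_{pa/2}\|_n\le e^{o(N)}(0.924p)^{a/2}$. The remaining terms thus contribute at most $e^{o(N)}\sum_{a>\delta N}(0.924/0.93)^{a/2}=o(1)$. $\square$

By Lemma 3, this proves Theorem 3 for $n\le0.9N$.

### 4.3 The spherical $p$-spin model

The field $H=\mathbf W/\sqrt p$ on the sphere has covariance $NR^p$. Let
$$Q(\beta)=\mathbb E_\sigma e^{\beta H(\sigma)-N\beta^2/2}.$$
We use the following consequence of the Crisanti–Sommers formula, proved by Talagrand [19] for even $p$ and by Chen [5] for all $p$, and of the replica symmetry criterion in [19]:

> For each $\beta\ge0$, the quantity $N^{-1}\log Q(\beta)$ converges in probability to a constant. This constant is zero if $\beta\le\beta_c$ and negative if $\beta>\beta_c$.

The next lemma is the detection threshold of tensor PCA, see [12]. We include a proof to cover every $p\ge3$ and a varying $\beta$. It combines standard planting arguments, compare [7].

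**Lemma 5.** *Let $\beta_N\to\beta>0$, with $\beta\ne\beta_c$. Then $Q(\beta_N)\to\mathbf 1_{\beta<\beta_c}$ in probability.*

*Proof.* By convexity, the convergence of the free energy is locally uniform. This settles the case $\beta>\beta_c$.

Let $\mathbb P_\beta$ have density $Q(\beta)$ with respect to $\mathbb P$. It is the law of $H+\beta NR_*^p$, where $R_*=\langle\sigma,\sigma_*\rangle/N$ and $\sigma_*$ is uniform and independent of $H$. Put $f_N(\beta)=N^{-1}\mathbb E_\beta\log Q(\beta)\ge0$.

Suppose that $\beta<\beta_c$ and that $f_N(\beta)\ge2\varepsilon>0$ along a subsequence. Gaussian concentration gives $\mathbb E[Q;\,Q\le e^{\varepsilon N}]=\mathbb P_\beta(Q\le e^{\varepsilon N})\le e^{-cN}$. By Markov's inequality, $Q\le e^{-cN/2}$ with $\mathbb P$-probability tending to one, contrary to the result quoted above. So $f_N\to0$ on $[0,\beta_c)$.

Let $\langle\cdot\rangle$ denote the Gibbs average, which is the conditional law of $\sigma_*$ given the planted field. By the I-MMSE identity [10], $df_N/d(\beta^2)=\frac12\mathbb E_\beta\langle R_*^p\rangle$, and this quantity is nonnegative and nondecreasing in $\beta$. From now on we work at $\beta_N\to\beta<\beta_c$. It follows that $\mathbb E_{\beta_N}\langle R_*^p\rangle\to0$.

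For each $\varepsilon>0$, the part of $Q$ coming from $\{R_*^p<-\varepsilon\}$ has $\mathbb P_{\beta_N}$-expectation $o(1)$. Since $\mathbb P_{\beta_N}(Q<x)\le x$, the Gibbs mass of this set tends to zero. Hence $\mathbb E_{\beta_N}\langle|R_*|^p\rangle\to0$, for odd $p$ as well.

Let $Q'$ be the part of $Q$ coming from $\{R_*^p\le\delta\}$. Then $Q'/Q\to1$ in $\mathbb P_{\beta_N}$-probability. Since $p\ge3$, for a small fixed $\delta$ we have
$$\mathbb E_{\beta_N}Q'=\mathbb E\big[e^{N\beta_N^2R^p};\,R^p\le\delta\big]\to1.$$
Also $\mathbb E_{\beta_N}Q^{-1}=1$. Choose an event $\mathcal G$ of $\mathbb P_{\beta_N}$-probability $1-o(1)$ on which $Q\le(1+o(1))Q'$. Then $\mathbb E_{\beta_N}[Q+Q^{-1}-2;\,\mathcal G]\to0$. So $Q\to1$ under $\mathbb P_{\beta_N}$, and hence under $\mathbb P$, whose density with respect to $\mathbb P_{\beta_N}$ is $Q^{-1}$. $\square$

Let $\nu$ be the standard Gaussian density and $\zeta(\sigma)=H(\sigma)/\sqrt N$. For $f\in L^1(\mathbb R)$, put
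$$\mathcal L_N(f;\mathbf W)=\mathbb E_\sigma\frac{f(\zeta(\sigma)-\beta_N\sqrt N)}{\nu(\zeta(\sigma))},\qquad\text{so that}\quad\mathbb E|\mathcal L_N(f;\mathbf W)|\le\|f\|_{L^1}.$$
If $f=\nu(\cdot-y)$, then $\mathcal L_N(f;\mathbf W)=Q(\beta_N+y/\sqrt N)$. By Wiener's theorem, the translates of $\nu$ span a dense subspace of $L^1$. Under the assumptions of Lemma 5, we conclude that whenever $f_N\to f$ in $L^1$,
$$\mathcal L_N(f_N;\mathbf W)\longrightarrow\mathbf 1_{\beta<\beta_c}\int f\quad\text{in probability}.\tag{16}$$

### 4.4 A saddle point

Let $M$ be the moment series of $sc_p$, and set
$$\Lambda(z)=\frac1p\sum_{j\ge1}\frac{m_j(sc_p)}jz^j,\qquad J(u)=\frac u{2p}-\frac{u-\log(1+u)}2.$$
The equation $M=1+z^2M^p$ gives $M(r(u))=1+u$ for $u\le u_c$. We also have $J'=\frac up(\log r)'$. Hence
$$\Lambda(r(u))=J(u)\quad(u\le u_c),\qquad\phi(x)=J(u_+)-J(u_-)-x\log r(u_\pm).\tag{17}$$

For fixed $\sigma$, the pair formed by $\varrho$ and $\mathsf e=\mathbf W(\sigma)/N$ has density $K_N\varrho^{-1}e^{-N\mathcal I}$, where $K_N/N$ has a positive limit and
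$$\mathcal I(\varrho,\mathsf e)=\frac{\mathsf e^2}{2p}+\frac{\varrho-1-\log\varrho}2.$$
For $\mathsf e\ge0$, define $u\ge0$ by
$$\varrho^{p/2}\mathsf e=v(u):=\sqrt{u(1+u)^p},$$
and note that $r(u)v(u)=u$. At fixed $u$, the function $\mathcal I$ has positive second derivative in $\varrho$. Its minimum is attained at $\varrho=1+u$ and equals $I(u)=u/p-J(u)$.

Given $u_0\in(u_c,4/p)$ and $\theta\in[-\pi,\pi]$, set
$$z=r(\max(u,u_0))\,e^{i\theta},\qquad\mathcal E_x(\varrho,\mathsf e,\theta)=\frac{z\,v(u)}p-\Lambda(z)-x(\log|z|+i\theta)-\mathcal I(\varrho,\mathsf e).\tag{18}$$

**Lemma 6.** *Fix $A>1$. If $u_0$ is close enough to $u_c$, the following holds uniformly for $x\in[0.9,A]$. The function $\operatorname{Re}\mathcal E_x$ has a unique maximum, at*
$$(\varrho,\mathsf e,\theta)=\big(1+u_+(x),\sqrt{u_+(x)},0\big).$$
*This maximum is nondegenerate. At this point $\mathcal E_x=\phi(x)$ and $\nabla\mathcal E_x=0$. Moreover, $\operatorname{Re}\mathcal E_x\le K-\mathcal I/3$ everywhere.*

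*Proof.* The last claim follows from $\operatorname{Re}\mathcal E_x\le K+u/p+K\log(1+u)-\mathcal I$ and $\mathcal I\ge I(u)$.

Put $\Delta(x,x')=\int_{x'}^x(x-y)\phi''(y)\,dy\ge0$. If $u=u_+(x')\ge u_0$, then (14) and (17) give
$$\operatorname{Re}\mathcal E_x=\phi(x)-\Delta(x,x')-\big(\mathcal I-I(u)\big)-\frac up(1-\cos\theta)+\big[\Lambda(|z|)-\operatorname{Re}\Lambda(z)\big].\tag{19}$$
The coefficients of $\Lambda$ are nonnegative and $1-\cos j\theta\le j^2(1-\cos\theta)$. Since $|z|M'(|z|)=\chi(u_-(x'))$, the bracket is at most
$$\min\Big(\frac{\chi(u_-(x'))}p(1-\cos\theta),\ 2J(u_c)\Big).\tag{20}$$
Here $2J(u_c)=\log\frac p{p-1}-\frac1p\le\log\frac32-\frac13<0.0722$.

Define $x_1$ by $u_+(x_1)=4/p$. Bernoulli's inequality gives $(1+\frac7{2p+1})^{p/3}\ge2$. This says that $r(\frac1{2p})\ge r(\frac4p)$, with equality if $p=3$. So $u_-(x_1)\le\frac1{2p}$, and
$$\chi(u_-(x'))\le\frac{2p+1}{p(p+1)}\le\min\Big(\frac7{12},\frac2p\Big)\qquad\text{for }x'\ge x_1.\tag{21}$$
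Moreover $x_1=7/18$ if $p=3$, and $x_1\le4/p^2<7/18$ if $p\ge4$.

*Case $u\ge4/p$.* By (19), (20) and (21),
$$\operatorname{Re}\mathcal E_x\le\phi(x)-\Delta(x,x')-\big(\mathcal I-I(u)\big)-\frac u{2p}(1-\cos\theta).$$
The three subtracted terms vanish together only at the stated point. Near it, they are comparable to the squares of the local coordinates $x'-x$, $\varrho-1-u$ and $\theta$. So the maximum is nondegenerate. The function $\mathcal E_x$ is real on $\{\theta=0\}$, so its derivatives in $\varrho$ and $\mathsf e$ vanish at the maximum. There, $\partial_\theta\mathcal E_x=i(u_+/p-u_-/p-x)=0$ as well.

*Case $u_0\le u\le4/p$.* On $[7/18,0.9]$ we have $4/p\le u_+\le p$ by (15). The function $\chi$ is convex on $(u_c,\infty)$, with $\chi(4/p)\le56/15$ and $\chi(p)\le24/5$. By (14) and (21), $\phi''\ge3/(\frac{24}5+\frac7{12})=\frac{180}{323}$ on this interval. Hence
$$\Delta(x,x')\ge\frac{90}{323}\Big(\frac{23}{45}\Big)^2>0.0727\qquad\text{for }0\le x'\le x_1.\tag{22}$$
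By (19) and (20), $\operatorname{Re}\mathcal E_x\le\phi(x)-0.0005$.

*Case $u\le u_0$.* Since $I'=rv'/p$, the function $r_cv/p-I$ is nondecreasing. Therefore
$$\operatorname{Re}\mathcal E_x\le\frac{r_c\,v(u_0)}p-I(u_0)+J(u_c)-x\log r(u_0).$$
As $u_0\to u_c$, the right side tends to $2J(u_c)+\phi(x)-\Delta(x,0)$, uniformly in $x$. By (22), this limit is below $\phi(x)-0.0005$. $\square$

### 4.5 Proof of Theorem 3

By passing to subsequences and using Section 4.2, we may assume $0.9N\le n\le AN$ for some $A>1$. Fix $u_0$ as in Lemma 6, and let $r_0=r(u_0)<r_c$.

**Low degrees.** Let $L$ and $\bar L$ be the truncations of $\log Z$ and $\log\bar Z$ at degree $\delta N$, where $\delta\in(0,0.9)$ satisfies $e^{p^2\delta}r_0<r_c$. A path of size $j$ from $1$ has weight between $1$ and $e^{p^2j^2/2N}$, and $m_j(sc_p)\le r_c^{-j}$. So
$$0\le\bar m_j-m_j(sc_p)\le\frac{p^2j^2}{2N}\Big(\frac{e^{p^2\delta}}{r_c}\Big)^j\qquad(j\le\delta N).$$
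It follows that $\bar L-N\Lambda$ is bounded on a disc of radius larger than $r_0$, uniformly in $N$. It is therefore equicontinuous on $\{|z|\le r_0\}$. The same estimate gives $\sum_{j\le\delta N}b_jr_0^j\le K$. By Proposition 3 and (7),
$$\sup_{|z|\le r_0}|L(z)-\bar L(z)|\longrightarrow0\quad\text{in probability}.\tag{23}$$

**An integral formula.** Write $Ze^{-L}=1+\sum_{j>\delta N}Y_jz^j$, and define $\bar Y_j$ in the same way from $\bar Z$ and $\bar L$. For each value of $g$, the function $\exp(z\mathbf W(g)/p-L(z))$ is entire. Cauchy's formula gives
$$Y_j=\mathbb E_\sigma\mathbb E_\varrho\,\frac1{2\pi}\int_{-\pi}^\pi z^{-j}\exp\Big(\frac zp\varrho^{p/2}\mathbf W(\sigma)-L(z)\Big)d\theta,\tag{24}$$
where $z$ runs over a circle whose radius may depend on $\varrho$ and $\mathbf W(\sigma)$. When $\mathsf e=\mathbf W(\sigma)/N\ge0$ we take $z$ as in (18). When $\mathsf e<0$ we take the opposite of the point attached to $|\mathsf e|$. Replacing $L$ by $\bar L$ in (24) and averaging over $\mathbf W$ gives $\bar Y_j$.

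With probability tending to one, $|L-N\Lambda|\le K$ on $\{|z|\le r_0\}$. On this event, for $0.9N\le j\le n$, the modulus $|Y_j|$ is bounded by a random variable whose expectation is at most
$$KN\int e^{N\operatorname{Re}\mathcal E_{j/N}}\,\frac{d\varrho}\varrho\,d\mathsf e\,d\theta\le KNe^{N\phi(j/N)},$$
by Lemma 6. Markov's inequality and a union bound give, with probability tending to one,
$$|Y_j|\le e^{N\phi(j/N)+o(N)}\tag{25}$$
for all these $j$.

The bound (25) also holds for $\delta N<j\le0.9N$. Indeed, the coefficients of $\log Z$ satisfy it by Proposition 3, (7) and Lemma 4. Each $Y_j$ is a sum of polynomially many products of at most $1/\delta$ such coefficients, and $\phi$ is superadditive.

**Removing the logarithm.** Expand $\log Z-L=\log(1+\sum_j Y_jz^j)$. Apart from $Y_n$, the coefficient of $z^n$ consists of polynomially many products with between $2$ and $A/\delta$ factors, each of degree larger than $\delta N$. Since $\phi$ is strictly convex and $\phi(0)=0$, (25) shows that, with probability tending to one,
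$$\frac N{pn}\,m_n(\mathbf W)=Y_n+O\big(e^{N\phi(n/N)-cN}\big).\tag{26}$$
The same argument gives the same relation between $\bar m_n$ and $\bar Y_n$.

**The leading term.** Put $u_N=u_+(n/N)$ and $\beta_N=\sqrt{u_N/p}$, and let
$$\omega_N=N^{-1/2}\exp\Big(N\phi(n/N)-(\bar L-N\Lambda)(r(u_N))\Big).$$
Consider the part $\mathsf e\ge0$ of the integral giving $\bar Y_n$. Its integrand is
$$\frac{K_N}{2\pi\varrho}\exp\Big(N\mathcal E_{n/N}-(\bar L-N\Lambda)(z)\Big).$$
Make the change of variables
$$\varrho=1+u_N+\frac{y_1}{\sqrt N},\qquad\mathsf e=\sqrt{u_N}+y_2\sqrt{\frac pN},\qquad\theta=\frac{y_3}{\sqrt N}.$$

By Lemma 6, the equicontinuity of $\bar L-N\Lambda$ and Laplace's method, the new integrand divided by $\omega_N$ converges in $L^1(\mathbb R^3)$. The limit is a positive multiple of $e^{-q}$, where $q$ is a complex quadratic form with positive definite real part. In particular, its integral is not zero.

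Integrating over $y_1$ and $y_3$ gives deterministic functions $f_N(y_2)$ with $f_N\to f$ in $L^1(\mathbb R)$ and $\int f\ne0$. Since $n$ and $\bar L$ are even, the part $\mathsf e<0$ gives the same contribution. Thus
$$\frac{\bar Y_n}{\omega_N}\longrightarrow2\int f.$$

Now return to (24). By (23) and the $L^1$ bound just obtained, replacing $L$ by $\bar L$ changes $Y_n/\omega_N$ by a term that tends to zero in probability. Moreover, $y_2=\zeta(\sigma)-\beta_N\sqrt N$. Therefore
$$\frac{Y_n}{\omega_N}=\mathcal L_N(f_N;\mathbf W)+\mathcal L_N(f_N;-\mathbf W)+o(1)\quad\text{in probability}.$$
Finally, $\beta_N\to\sqrt{u_+(\alpha)/p}$, which is smaller than $\beta_c$ if $\alpha<\alpha_p$ and larger if $\alpha>\alpha_p$. By (16), $Y_n/\bar Y_n\to\mathbf 1_{\alpha<\alpha_p}$ in probability. The error in (26) is $o(\omega_N)$, and the theorem follows. $\square$
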